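# Successive Standardization of Large Arrays with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron's algorithm standardizes the columns of an array, then its rows, and repeats. Olshen and Rajaratnam suggested that it should still converge when entries are missing, provided that every row and column retains three of them. This is false for some patterns of missing cells. We prove that for large arrays with a random pattern it is true with high probability, and that two entries suffice. The array is $I\times J$, with $I\ge J\to\infty$ and $\log I=o(J)$. Entries are independent, with uniformly bounded densities and uniformly sub-Gaussian tails. Their means and variances may depend on the row and on which of boundedly many large groups contains the column. Each cell is observed independently, with an arbitrary common probability. Then, with probability tending to one, either some row or column has fewer than two entries, or the algorithm converges to a doubly standardized array. Convergence is exponential, at a rate free of the dimensions and of the fraction observed. A deterministic recursion describes the limit in mean square.

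*Key words:* rectangular arrays, standardization, missing data, sharp threshold, exponential convergence.

*AMS subject classifications:* 62H05, 60B20, 05C80.

## 1. Introduction

This paper takes up the question that closes the study of successive standardization by Olshen and Rajaratnam [1, 2]. In their principal application rows are genes and columns are subjects, who fall into a few groups such as cases and controls. Before genes are compared, the array is to be given mean 0 and standard deviation 1 in every row and column. Efron's algorithm attempts this by standardizing columns and rows in turn.

Real arrays have holes. Section 6 of [2] proposes that convergence should persist for almost all values if missingness is independent of the values and at least three entries remain in each row and column.

That statement needs correction, since there are patterns with many entries in every row and column that support no doubly standardized array. Our main result, Theorem 4.5, shows that for large arrays with cells missing completely at random, only the obvious obstruction survives. A row or column with fewer than two entries cannot be standardized. Apart from that event, failure has probability tending to zero, however small the fraction observed. The threshold is therefore about $\log I$ observed entries per row.

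The theorem assumes that $I\ge J\to\infty$ with $\log I=o(J)$, and that entries are independent with bounded densities and sub-Gaussian tails. It also assumes a grouped design, or more generally that a certain deterministic iteration stays bounded. Within these bounds the gene and group effects are arbitrary, so the array need not begin near a standardized one. The conclusion holds with high probability; it is not an almost everywhere statement in fixed dimensions. No convergence theorem from [1, 2, 3] is used.

## 2. Preliminaries

A *line* is a row or a column. We regard the set $\Omega$ of observed cells as the edge set of a bipartite graph on the lines, and write $e=uv$ for the cell common to $u$ and $v$. Line $v$ has $n_v$ observed cells, and $\langle f\rangle_v$ is the average of $f$ over them.

Let $V_1,V_2,\dots$ be alternately the set of columns and the set of rows. Either may come first. Put $X(0)=X$. For $v\in V_t$ let $m_v(t)$ and $s_v(t)$ be the mean and standard deviation, with divisor $n_v$, of $X(t-1)$ on $v$. Set
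$$X_e(t)=\frac{X_e(t-1)-m_v(t)}{s_v(t)},\qquad e\ni v .$$
If a line with $n_v\ge2$ is constant when its turn comes, it is replaced by a fixed standardized vector. In our theorem this convention can matter only during a bounded number of steps, on lines with unusually few entries.

For $v\notin V_t$ put $m_v(t)=0$ and $s_v(t)=1$. Define
$$z_v(t)=|m_v(t)|+|\log s_v(t)|,\qquad a_v(t)=\prod_{\tau\le t}s_v(\tau)^{-1}.$$
If neither $u$ nor $v$ has been constant, then for $e=uv$,
$$X_e(t)=a_u(t)a_v(t)\Big(X_e-\sum_{\tau=1}^t\frac{m_u(\tau)+m_v(\tau)}{a_u(\tau-1)a_v(\tau-1)}\Big).\tag{1}$$

The following example shows that a count of entries cannot suffice for every pattern. Take two complete $n\times n$ blocks on the diagonal, and one further cell $e$ in a row of the first block and a column of the second. Suppose $Z$ is doubly standardized on this pattern. Subtracting the column totals of the first block from its row totals gives $Z_e=0$. The same subtraction for $Z^2-1$ gives $Z_e^2=1$. Thus no $Z$ exists, and the algorithm converges for no values at all, although the pattern is connected and every line has at least $n$ entries.

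From now on $I\ge J\to\infty$ and $\log I=o(J)$. Fix $K\ge1$. Our assumptions are these.

**(A1)** The $X_{ij}$ are independent, have densities bounded by $K$, and satisfy $\mathbb E\exp(X_{ij}^2/K^2)\le2$.

**(A2)** Each cell is observed with probability $p=p(I,J)\in(0,1]$, independently of other cells and of $X$.

**(A3)** The columns are divided into groups of at least $J/K$ columns each, and the mean and variance of $X_{ij}$ depend on $j$ only through its group. Alternatively, the same holds with rows and columns exchanged.

The letters $C,c$ denote positive constants that depend only on $K$ unless we say otherwise. Terms $o(1)$ are uniform over lines.

## 3. Background and Motivation

The papers [1, 2, 3] treat complete arrays. Hastie, Mazumder, Lee and Zadeh [4, §8] give a related procedure for incomplete ones. Each step of Efron's algorithm is a nearest-point map onto a product of spheres, and results on alternating projections such as [5] apply once an iterate is near a suitable fixed point.

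Without centering, the algorithm is Sinkhorn's scaling [6] of the squared entries. Rates for that iteration in terms of spectral gaps appear in [7, 8]. Scalings of random matrices are compared with those of their expectations in [9, 10]. Centering removes the convexity on which that theory rests, since the limit is no longer a diagonal rescaling of the data. We borrow from it the comparison with expectations, and the product of scale factors as a measure of progress (compare [11]). We also adapt the leave-one-out method, as used for iterative algorithms in [12].

Define the *expected iteration* on the complete array by $Y(0)=X$ and $Y_{ij}(t)=(Y_{ij}(t-1)-\bar m_v(t))/\bar s_v(t)$, where $v\in V_t$ contains the cell. Here $\bar m_v(t)$ and $\bar m_v(t)^2+\bar s_v(t)^2$ are the averages of $\mathbb EY(t-1)$ and $\mathbb EY(t-1)^2$ over all cells of $v$. These numbers are deterministic. Define $\bar z_v$ and $\bar a_v$ as before, so that (1) holds with bars. The proof uses (A3) only through the following condition.

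**(B)** $\mathbb EY_{ij}(t)^2\le K$ for all $i,j,t$.

**Proposition 3.1.** *Assume (A1). Then (A3) implies (B), after $K$ is enlarged. Condition (B) implies $\bar z_v(t)\le C\rho^t$ for all $v,t$, where $\rho<1$ depends only on $K$.*

*Proof.* By (A1), $c\le\operatorname{Var}X_{ij}\le\mathbb EX_{ij}^2\le K^2$. Also $\operatorname{Var}Y_{ij}(t)=\bar a_i^2\bar a_j^2\operatorname{Var}X_{ij}$. Let $\Lambda(t)$ be the average over cells of $\log(\bar a_i\bar a_j)$. Let $D_t^2$ be the average over $V_t$ of $\bar m_v^2+(\bar s_v-1)^2$, which is the mean square of $Y(t)-Y(t-1)$.

For $t\ge2$, the averages over $V_t$ of $\bar m_v$ and $\bar m_v^2+\bar s_v^2$ are 0 and 1. Hence the average of $\bar s_v-1$ is $-D_t^2/2$, and
$$\Lambda(t)-\Lambda(t-1)\ge D_t^2/2,\qquad \Lambda(1)\ge-\log K.\tag{2}$$

Assume (A3), say for columns. The first two moments of $Y_{ij}(t)$ depend on $j$ only through its group. After a row step, therefore, $\mathbb EY_{ij}^2\le K$ and $\bar a_i\bar a_j\le C$. Since $\Lambda\ge-C$ and each group is large, the average over $i$ of $\log(\bar a_i\bar a_j)$ is at least $-C$ for every $j$. By Jensen's inequality the next column step has $\bar s_j\ge c$. So does an initial column step. This gives (B).

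Now assume (B). Then $\bar a_i\bar a_j\le C$, so $\sum_{t\ge2}D_t^2\le C$ by (2). Write $\|\cdot\|_v^2$ for the second moment averaged over $v$. For $t\ge2$ and $v\in V_{t+1}$, both $Y(t-1)$ and $Y(t+1)$ are standardized on $v$. Thus
$$\|Y(t)-Y(t-1)\|_v^2=\bar m_v^2+(\bar s_v-1)^2+\bar s_v\|Y(t+1)-Y(t-1)\|_v^2,\tag{3}$$
with $\bar m_v,\bar s_v$ taken at step $t+1$. Averaging shows that $D_t$ is nonincreasing for $t\ge2$, so $D_t^2\le C/t$. By (B) the left side of (3) is at most $CD_t^2$. Hence $\bar z_v(t+1)\le CD_t$ for $t\ge C$. For smaller $t$, $\bar z_v(t)\le C$: the bound $\bar s_v\le\sqrt K$ gives lower bounds for $\bar a_i\bar a_j$, and so for the variances.

It remains to show that $D_t$ decays geometrically. Put $\phi(x)=(1,x)^\top$. For $t\ge C$, the average of $\mathbb E\phi(Y(t))\phi(Y(t))^\top$ on every line is at least $\frac34\mathrm{Id}$.

Since $\bar a_i\bar a_j\le C$ and $\Lambda\ge-C$, Markov's inequality gives a *core* of rows and of columns on whose common cells $\bar a_i\bar a_j\ge c$. The core omits at most a fraction $1/(4+4K)$ of each side. On its cells $\mathbb E\phi\phi^\top\ge c\,\mathrm{Id}$. On any line, discarding the cells shared with lines outside the core lowers the average of $\mathbb E\phi\phi^\top$ by at most $\frac14\mathrm{Id}$.

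Given vectors $\ell_v\in\mathbb R^2$, let $Q$ be the average over cells of $\mathbb E[(\ell_i-\ell_j)\cdot\phi(Y_{ij}(t))]^2$. Subtract a common vector so that $\ell$ sums to zero over the core rows. If the core has $I'$ rows and $J'$ columns, then, summing over the core,
$$\sum_{i,j}|\ell_i-\ell_j|^2=J'\sum_i|\ell_i|^2+I'\sum_j|\ell_j|^2.\tag{4}$$
So $Q$ controls the mean square of $\ell$ on the core. For any other line $v$, average the inequality
$$(\ell_v\cdot\phi)^2\le2((\ell_v-\ell_u)\cdot\phi)^2+2(\ell_u\cdot\phi)^2\tag{5}$$
over core lines $u$, and use (B). It follows that on each side the variance of $v\mapsto\ell_v$ is at most $CQ$.

Take $\ell_u=(\bar m_u,\bar s_u-1)$ on $V_t$ and $\ell_v=(-\bar m_v/\bar s_v,\,1/\bar s_v-1)$ on $V_{t+1}$. Then $Q$ is the mean square of $Y(t+1)-Y(t-1)$. The variance on $V_t$ is $D_t^2-D_t^4/4\ge D_t^2/2$. Averaging (3) gives $D_{t+1}^2\le(1-c)D_t^2$ for $t\ge C$. ∎

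In particular $c\le\bar a_v(t)\le C$, and $Y_{ij}(t)$ converges to $Y_{ij}(\infty)$, a deterministic increasing affine function of $X_{ij}$.

## 4. Convergence and Rates

Assume (A1), (A2) and (B). Put $k=pJ$ and $d_v=\mathbb En_v$, so that $d_v$ is $k$ for a row and $pI$ for a column.

If $k\le(1-\eta)\log I$ for a fixed $\eta>0$, then $p\to0$. The probability that no row is empty is then at most $\exp\{-I(1-p)^J\}\to0$. Passing to subsequences, we may therefore assume
$$\liminf k/\log I\ge1.$$
At this density some lines can have only two entries, and others can be far from their expectations. We first follow the expected iteration for a fixed number $T$ of steps, and then control all later steps.

### 4.1 The observed cells

Fix integers $L\ge4$ and $T$, and put $\theta=1/(20L)$. By Chernoff's bound there is $\varepsilon=\varepsilon_L\le1/8$, which we take nonincreasing in $L$, such that for large $I$
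$$P\{\mathrm{Bin}(J-2,p)<\varepsilon k\}\le e^{-(1-\theta/2)k}\le I^{-1+\theta}.$$
Call $v$ *thin* if $n_v<\varepsilon k$, and *full* otherwise. Let $N_v$ be the sum of $n_w$ over the thin neighbors $w$ of $v$.

Call a full line $v$ *regular* if it satisfies two conditions. First, when $pI<I^{4\theta}$, it has no thin neighbor. Second,
$$\Big|\sum_{e\ni v}f_e-\mathbb E\sum_{e\ni v}f_e\Big|\le k^{-1/4}d_v\tag{6}$$
for $f_e=X_e^4$, $Y_e(t)^l$ and $Y_e(t)^l1\{|X_e|\le2K\}$, where $l=0,1,2$ and $0\le t\le T$. Sums are over observed cells.

Finally, let $g_u\in\mathbb R^{2T+2}$ have coordinates $1/\bar a_u(\tau)$ and $\bar m_u(\tau+1)/\bar a_u(\tau)$, for $0\le\tau\le T$. In the next two lemmas $C,c$ may depend on $L$, but not on $T$.

**Lemma 4.1.** *With probability tending to one, the following hold.*

1. *$\sum_{e\ni v}(1+X_e^2)\le Cd_v$ for every $v$, and $n_v\ge cd_v$ for full $v$.*
2. *No two thin lines are adjacent. Always $N_v\le n_v/4$, and $N_v=o(d_v)$ for regular $v$. At most $\sqrt{pI}$ thin lines lie within distance $L$ of any line.*
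3. *Irregular lines are a fraction $o(1)$ of the rows, of the columns, and of the neighbors of each full line.*
4. *For every full $v$ and every $|\xi|\le k$, fewer than $n_v/2$ observed cells $uv$ have $|X_{uv}-g_u\cdot\xi|\le c$.*

*Proof.* The upper bound in (1) is Chernoff's. For the lower bound, if $pI\ge20\log I$ then every column has $n_v\ge pI/2$ with high probability. Otherwise $pI\le21k$.

With high probability there are at most $I^{2\theta}$ thin lines, and none unless $k\le2\log I$. Suppose $pI\ge I^{4\theta}$. Then no column is thin, and columns have $N_v\le2\sqrt{pI}\log I=o(pI)$. This gives (2).

Suppose instead that $pI<I^{4\theta}$. The expected numbers of

- paths of length at most $2L$ joining two thin lines,
- 4-cycles through a thin line, and
- cells joining a thin line to a line with fewer than $k/2$ entries

are respectively $O(I^{(8L+2)\theta-1})$, $O(I^{17\theta-1})$ and $O(I^{5\theta-1/9})$. All tend to zero, and (2) follows again. In this case a full line also has at most one neighbor that is adjacent to a thin line. Moreover $J\ge kI^{1-4\theta}$, so the thin lines and their neighbors number $o(J)$.

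By Chebyshev's inequality a line violates (6) with probability at most $C_Tk^{-1/2}$, even given that a specified cell of it is observed. Parallel lines are independent. So the number of violating neighbors of $v$ is a sum of independent indicators with mean at most $C_Td_vk^{-1/2}$. It exceeds $d_v/\sqrt{\log k}$ with probability $o(1/I)$. Together with Markov's inequality and the preceding paragraphs, this proves (3).

For (4), condition on $\Omega$ and replace $\xi$ by a point of a net that changes each $g_u\cdot\xi$ by at most $c$. The net has $e^{o(k)}$ points. For each point the failure probability is at most $2^{n_v}(4Kc)^{n_v/2}$. This is below $e^{-3k}$ if $c$ is small in terms of $\varepsilon$ and $K$. Take a union bound. ∎

Henceforth we work on this event, and suppose that every line has at least two entries.

### 4.2 The first $T$ steps

**Lemma 4.2.** *For $t\le T$ and large $I$:*

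(a) *if $v$ is regular, then $m_v(t)=\bar m_v(t)+o(1)$ and $s_v(t)=\bar s_v(t)+o(1)$;*

(b) *if $v$ is full, then $c\le a_v(t)\le C$ and $|m_v(t)|\le C\rho^t+o(1)$;*

(c) *if $v$ is full and $x$ lies in a fixed bounded set, then at least $n_v/3$ cells joining $v$ to regular lines have $|X_e(t)-x|\ge c$. This $c$ does not depend on the bounded set.*

*Proof.* We first prove (a) by induction, together with $z_v(t)=O(1)$ and $a_v(t)\le C$ for full $v$. Here $O(1)$ may depend on $t$.

Suppose these hold up to time $t-1$, and let $v\in V_t$ be full. On cells joining $v$ to full lines, (1) gives $|X_e(t-1)|\le O(1)(1+|X_e|)$. If $t\ge2$, the thin neighbors have just been standardized, so their cells contribute at most $N_v$ to the sum of squares. Thus $\langle X(t-1)^2\rangle_v=O(1)$, which bounds $|m_v(t)|$ and $s_v(t)$ above.

For a regular neighbor $u$ and bounded $x$, formula (1) and part (a) give
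$$X_{uv}(t-1)-x=a_u(t-1)a_v(t-1)\big(X_{uv}-g_u\cdot\xi+o(1)\big).$$
The vector $\xi=O(1)$ is formed from $x$ and the past of $v$, and does not depend on $u$. By Lemma 4.1(3, 4),
$$|X_{uv}(t-1)-x|\ge c\,a_v(t-1)\quad\text{for at least } n_v/3 \text{ regular neighbors } u.\tag{7}$$
Taking $x=m_v(t)$ gives $s_v(t)\ge c\,a_v(t-1)$. Hence $z_v(t)=O(1)$ and $a_v(t)\le C$.

If $v$ is regular, then $X_e(t-1)=Y_e(t-1)+o(1)(1+|X_e|)$ on cells joining it to regular lines. The other cells number $o(d_v)$. They contribute $o(d_v)$ to both sums of squares, because $\sum_{e\ni v}X_e^4\le Cd_v$ and $N_v=o(d_v)$. Now (6) gives (a), completing the induction.

To bound the means we may suppose $t\ge3$. Then $m_v(t)=\langle X(t-1)-X(t-2)\rangle_v$. On a cell joining $v$ to a regular line, this difference is at most $(C\rho^t+o(1))(1+|X_e(t-2)|)$. The remaining $o(n_v)$ cells contribute $o(1)$ by the Cauchy–Schwarz inequality. So $|m_v(t)|\le C\rho^t+o(1)$.

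To bound $a_v$ below, consider a step $t\ge2$ with $v\in V_t$ at which $a_v(t)=\min_{\tau\le t}a_v(\tau)$. Then $s_v(t)\ge1$. Cells joining $v$ to thin lines therefore contribute at most $\sqrt{N_v/n_v}+o(1)\le\frac12+o(1)$ to $\langle X(t)^2\rangle_v^{1/2}=1$.

Apply (1) to the other cells. Its first term contributes at most $Ca_v(t)$. Its second term is $O(1)$, so irregular neighbors contribute only $o(1)$ through it. Thus
$$\tfrac12-o(1)\le Ca_v(t)+C\sum_{\tau\le t}\rho^\tau\frac{a_v(t)}{a_v(\tau-1)}.$$
Each ratio is at most 1. Choose $\tau_0$, independently of $T$, so that the terms with $\tau>\tau_0$ total at most $1/4$. For $\tau\le\tau_0$ we already know that $a_v(\tau-1)\ge c$. Hence $a_v(t)\ge c$, proving (b). The argument for (7) applies to every full line at every time up to $T$, and now gives (c). ∎

From here on $L=4$, except at one place that will be marked.

### 4.3 A maximum principle

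We next show that the steps become small on every line, including the irregular ones.

**Lemma 4.3.** *Let $x$ be a standardized vector and $y_e=(x_e-m_e)/s_e$, where $|\log s_e|\le M\le M_0$. Put $\mu^2=\langle m_e^2\rangle$ and $\nu^2=\langle\log^2s_e\rangle$. Let $y$ have mean $m$ and standard deviation $s$. If $\mu\le c$, then*
$$|m|\le C(\mu+\nu),\qquad|\log s|\le M+C\mu.$$
*If also $\langle\min(x^2,1)\rangle\ge b>0$, then $|\log s|\le(1-c)M+C(\mu+\nu)$. The constants depend only on $M_0$ and $b$.*

*Proof.* The vector $(m_e/s_e)$ has root mean square at most $C\mu$. The vector $(x_e/s_e)$ has mean $\langle x_e(1/s_e-1)\rangle=O(\nu)$. Its standard deviation $\sigma$ satisfies
$$e^{-M}\le\langle x_e^2/s_e\rangle\le\sigma\le\langle x_e^2/s_e^2\rangle^{1/2}\le e^M,$$
where the lower bound for $\sigma$ is the covariance with $x$. This proves the first assertions.

For the last, write $x_e^2=w_e+w'_e$ with $0\le w_e\le1$, $w'_e\ge0$ and $\langle w\rangle=b$. Jensen's inequality gives $\log\sigma\ge-\nu-(1-b)M$. Also $\sigma^2\le b+C\nu+(1-b)e^{2M}$, so $2\log\sigma\le2M-b(1-e^{-2M})+C\nu$. Since $M\le M_0$, the claim follows. ∎

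Put
$$M_t=\max_u|\log s_u(t)|,\qquad z_t=\max_uz_u(t),\qquad\omega_t=\max_{v\in V_{t+1}\text{ full}}\Big(\frac1{n_v}\sum_{u\sim v}z_u(t)^2\Big)^{1/2}.$$
By Lemma 4.2(c), full lines have $\langle\min(X(t)^2,1)\rangle_v\ge2b$ for $t\le T$, where $b=b(K)>0$. Say that $X(t)$ is *spread* if this holds with $b$ in place of $2b$.

Suppose that $t\ge3$, that $X(t-2)$ and $X(t-1)$ are spread, that $M_{t-1},M_t\le M_0$, and that $\omega_{t-1},\omega_t\le c$. Apply Lemma 4.3 to the full lines at steps $t$ and $t+1$. Then apply its first part to the thin lines at step $t+1$, whose neighbors are all full. We obtain
$$\begin{aligned}M_{t+1}&\le(1-c_0)\max(M_t,M_{t-1})+C(\omega_t+\omega_{t-1}),\\ z_{t+1}&\le C(M_t+M_{t-1}+\omega_t+\omega_{t-1}),\end{aligned}\tag{8}$$
with $c_0>0$.

Lemma 4.2(b) gives $z_v(t)\le C$ for full lines. There is a constant $t_1$ beyond which their means are small enough for Lemma 4.3 to give the same bound for thin lines. Lemmas 4.1(3) and 4.2(a) then give $\omega_t\le C\rho^t+o(1)$. After enlarging $t_1$, (8) yields
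$$z_t\le C\rho_1^t+o(1),\qquad t_1\le t\le T,\tag{9}$$
where $\rho_1<1$. None of $C,\rho_1,t_1$ depends on $T$.

### 4.4 A spectral gap

Put $W=X(T-1)$. On every line $\langle\phi(W)\phi(W)^\top\rangle_v=\mathrm{Id}+O(z_T)$.

**Lemma 4.4.** *There is $\gamma>0$, independent of $T$, such that if $T$ is large enough, then with probability tending to one, on the event above,*
$$\sum_{e=ij\in\Omega}\big((\ell_i-\ell_j)\cdot\phi(W_e)\big)^2\ge\gamma\min_{\ell\in\mathbb R^2}\sum_vn_v|\ell_v-\ell|^2$$
*for all vectors $\ell_v\in\mathbb R^2$.*

*Proof.* We use a consequence of [13, Corollary 3.12 and Remark 3.13]. An $I\times J$ matrix with independent centered entries, bounded by 1 and of variance at most $p$, has norm at most $C(\sqrt{pI}+\sqrt{\log I})$ with probability at least $1-1/I$.

Call the left side $Q$, and translate so that $\ell$ sums to zero over the regular rows. Put $R=\sum_{v\text{ regular}}d_v|\ell_v|^2$ and
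$$B_{ij}=1\{ij\in\Omega,\ |X_{ij}|\le2K\}\,\phi(Y_{ij}(T-1))\phi(Y_{ij}(T-1))^\top.$$
These matrices are bounded and independent. The density bound and $P(|X_{ij}|\le2K)\ge1/2$ give $\mathbb EB_{ij}\ge cp\,\mathrm{Id}$. By Lemma 4.2(a),
$$Q\ge\sum_{i,j\text{ regular}}(\ell_i-\ell_j)^\top B_{ij}(\ell_i-\ell_j)-o(R).$$

Replace $B_{ij}$ by $\mathbb EB_{ij}$. The terms $\ell_i^\top B_{ij}\ell_i$ and $\ell_j^\top B_{ij}\ell_j$ change in total by $o(R)$, by (6) and Lemma 4.1(3). The cross terms change by $O(k^{-1/2}R)$, by the norm bound. Identity (4) now gives $Q\ge cR$.

Next let $v$ be full and $\ell_v=(\alpha,\beta)$. If $|\alpha|\le4|\beta|$, use Lemma 4.2(c) with $x=-\alpha/\beta$. Otherwise use the fact that at least half its entries have $|W_e|\le2$. In both cases the sum of $(\ell_v\cdot\phi(W_e))^2$ over cells joining $v$ to regular lines is at least $cn_v|\ell_v|^2$. Summing (5) over these cells gives
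$$\sum_{v\text{ full}}n_v|\ell_v|^2\le C(Q+R)\le CQ.$$
Finally, a thin line $w$ has $\langle(\ell_w\cdot\phi(W))^2\rangle_w\ge|\ell_w|^2/2$, and its neighbors are full. One more use of (5) finishes the proof. ∎

For a family $r=(r_v)$ of vectors in $\mathbb R^2$ indexed by one side, put $\|r\|^2=\sum n_v|r_v|^2$. Call $r$ *centered* if $\sum n_vr_v=0$. Define a family on the other side by
$$(Ar)_u=\frac1{n_u}\sum_{v\sim u}\phi(W_{uv})\phi(W_{uv})^\top r_v.$$
The Cauchy–Schwarz inequality gives $\|A\|\le2$. For centered $r$, Lemma 4.4 applied to the pair $(r,Ar)$ gives
$$\gamma\|r\|^2\le(1+Cz_T)\|r\|^2-(1-Cz_T)\|Ar\|^2.$$
Thus $\|Ar\|\le\lambda_0\|r\|$, with $\lambda_0=(1-\gamma/2)^{1/2}$, once $z_T$ is small.

### 4.5 All later steps

A spectral gap controls averages over all lines. It does not by itself prevent errors from accumulating on a single line. We exclude this by showing that the neighbors of each full line behave almost like a fresh sample.

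Put $\psi(x)=(x,(x^2-1)/2)^\top$ and $r_v(t)=\langle\psi(X(t-1))\rangle_v$ for $v\in V_t$. For $t\ge2$, $r(t)$ is centered. When small, $|r_v(t)|$ and $z_v(t)$ are comparable. For small $r=(r_1,r_2)$ define
$$G(x,r)=\frac{x-r_1}{\sqrt{1+2r_2-r_1^2}},\qquad H(x,r)=\psi(G(x,r))-\psi(x).$$
Then $X_e(t)=G(X_e(t-1),r_v(t))$ for $e\ni v\in V_t$, and
$$r(t+1)=F(X(t-1),r(t)),\qquad F(X,r)_u=\frac1{n_u}\sum_{v\sim u}H(X_{uv},r_v).$$

The function $H$ is quadratic in $x$, with coefficients that are smooth in $r$ and vanish at $r=0$. Its derivative in $r$ at 0 is $-\phi(x)\phi(x)^\top$. Suppose that $|X_e-W_e|\le\zeta(1+|W_e|)$ for all $e$ and $|r_v|,|r'_v|\le\zeta$ for all $v$, with $\zeta$ small. The Cauchy–Schwarz inequality, with weights $1+W_e^2$, gives
$$\|F(X,r)-F(X,r')+A(r-r')\|\le C\zeta\|r-r'\|.\tag{10}$$

Put $\lambda_1=(1+\lambda_0)/2$. Choose $\lambda\in(\lambda_1,1)$ with $\lambda^2\ge1-c_0/2$. Next choose small constants $\delta$ and $\kappa$, in that order, as required below. By (9), we may then fix $T\ge4$ so that $z_{T-1},z_T\le\kappa\delta$ for large $I$. All these choices depend only on $K$.

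Write $\delta_t=\delta\lambda^{t-T}$. We prove by induction that
$$\omega_t\le\delta_t\qquad\text{for all } t\ge T-1.\tag{11}$$
This holds at $T-1$ and $T$. Suppose it holds before time $t$. For small $\delta$, induction in (8) gives, for $T\le\tau\le t$,
$$z_\tau,\ \max_u|r_u(\tau)|\le C_1\delta_\tau,\qquad|X_e(\tau)-W_e|\le C\delta(1+|W_e|).\tag{12}$$
The second bound keeps the array spread, as (8) requires. By (10) with $r'=0$,
$$\|r(t)\|\le C\kappa\delta\lambda_1^{t-T}|\Omega|^{1/2}.\tag{13}$$
If $t>T+I$, this alone gives $z_t\le\delta_t$, because $|\Omega|\le I^2$. So suppose $t\le T+I$, and fix a full line $v\in V_{t+1}$.

**A process that does not see $v$.** Delete the cells of $v$ and run the algorithm for $T-1$ steps, obtaining $X'(T-1)$. During these steps, set any line with one remaining entry to zero.

From step $T$ on, use the formulas above on the reduced pattern, with one change. Each newly computed $r'_u(\tau)$ is first projected onto the disc of radius $C_1\delta_\tau$. The resulting family is then centered, using the reduced counts as weights. Empty lines, including $v$, get the value 0 before centering.

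This process depends only on cells outside $v$, and $|r'_u(\tau)|\le2C_1\delta_\tau$. Put
$$\alpha_\tau=\|r(\tau)-r'(\tau)\|,\qquad\beta_\tau^2=\sum_{e\not\ni v}(X_e(\tau)-X'_e(\tau))^2.$$
We first claim that
$$\beta_{T-1}^2\le C_T\big(d_v+k\sqrt{pI}\big)=o(p^2IJ).\tag{14}$$
For this claim only, apply Lemmas 4.1 and 4.2 with $L=T$. The line $v$ is still full. Consider the lines $u\ne v$ standardized at a step $\tau<T$.

- Lines at distance greater than $T$ from $v$ have the same output in both runs.
- At most $\sqrt{pI}$ of the others are thin. Each contributes at most $4k$ to $\beta_\tau^2$.
- On a full line the true input has standard deviation at least $c_T$, even with one entry removed, by Lemma 4.2(c). Standardizations of two vectors $x,x'$ differ in norm by at most $2\|x-x'\|/\mathrm{sd}(x)$. The differences in input therefore contribute at most $C_T\beta_{\tau-1}^2$.
- For full $u\sim v$ we must also account for deleting $uv$. Removing an entry $y$ from a standardized vector of length $n$ leaves mean $-y/(n-1)$ and variance $1+O((1+y^2)/n)$. Since $y^2\le n$, restandardizing moves the vector by squared distance at most $C(1+y^2)$. Summed over $u\sim v$, with $y=X_{uv}(\tau)$, this is at most $C_Td_v$.

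Iterating from $\beta_0=0$ proves (14). We return to $L=4$.

Now let $T\le\tau<t$. Let $w$ be the projected family at step $\tau+1$, before centering. Put $f=F(X(\tau-1),r'(\tau))$, computed on the original pattern. Let $n_u\Delta_u^2$ be the contribution of line $u$ to $\beta_{\tau-1}^2$. Then
$$|w_u-r_u(\tau+1)|\le|f_u-r_u(\tau+1)|+C\delta_\tau\Big(\Delta_u+1_{u\sim v}\frac{1+W_{uv}^2}{n_u}+1_{u=v}\Big).\tag{15}$$
If $\Delta_u>1$ or $u=v$, this holds because both vectors on the left lie in the disc. Otherwise, note that projection onto the disc fixes $r_u(\tau+1)$ and does not increase distances. Replacing $X'$ by $X$ in the average costs at most $C\delta_\tau\Delta_u$, since
$$|H(x,r')-H(x',r')|\le C\delta_\tau|x-x'|(1+|x|+|x'|).$$
Restoring the cell $uv$ changes the average by $(f_u-H(X_{uv}(\tau-1),r'_v(\tau)))/(n_u-1)$. This gives the middle term and proves (15).

Because $1+W_{uv}^2\le3n_u$, the expression in parentheses in (15) has norm at most $C(\beta_{\tau-1}+\sqrt{n_v})$. Centering with the reduced counts differs in norm from centering with the original counts by at most $C\delta_\tau n_v|\Omega|^{-1/2}\le C\delta_\tau\sqrt{n_v}$. The latter centering is an orthogonal projection that fixes $r(\tau+1)$. Likewise $r'(\tau)$ is within $C\delta_\tau\sqrt{n_v}$ of a centered family. So (10) and the bounds on $A$ give
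$$\alpha_{\tau+1}\le\lambda_1\alpha_\tau+C\delta_\tau(\beta_{\tau-1}+\sqrt{n_v}).$$
The formula for $G$ gives
$$\beta_\tau\le(1+C\delta_\tau)\beta_{\tau-1}+C\alpha_\tau.$$

Put $B=\beta_{T-1}+\sqrt{n_v}$. The reasoning for (15), with $\psi$ in place of $H$, gives $\alpha_T\le C_2B$. The two recursions then imply by induction that
$$\alpha_\tau\le C_2B\lambda^{\tau-T},\qquad\beta_{\tau-1}+\sqrt{n_v}\le C_3B\qquad(T\le\tau\le t),\tag{16}$$
with $C_3=2(1+CC_2/(1-\lambda))$. For this it suffices that $\prod_{\tau\ge T}(1+C\delta_\tau)\le2$ and $C\delta C_3\le(\lambda-\lambda_1)C_2$. Both hold for small $\delta$.

**Closing the induction.** Let $h=c\delta_t$, with $c$ so small that $|r_u(t)|\le3h$ implies $z_u(t)\le\delta_t/2$. Define
$$S=\{u\in V_t:|r'_u(t)|>2h\}.$$
For $u\in V_t$ we have $d_ud_v=p^2IJ$. By (14) and (16), the number of full $u$ with $|r_u(t)-r'_u(t)|>h$ is therefore at most $CB^2/(\delta^2d_u)=o(d_v)$, uniformly in $t$. By (13), the number of full $u$ with $|r_u(t)|>h$ is at most $C\kappa^2|V_t|$. Thin lines are a fraction $o(1)$ of $V_t$. Hence $|S|\le C_4\kappa^2|V_t|$ for large $I$.

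Choose a constant $\eta>0$ such that $\eta d_v\le n_v/(8C_1^2)$ for all full lines. The set $S$ is defined for every outcome and is independent of the cells of $v$. Also $d_v=p|V_t|$. Unconditionally, therefore,
$$P\big\{|S|\le C_4\kappa^2|V_t|,\ v\text{ has at least }\eta d_v\text{ neighbors in }S\big\}\le(eC_4\kappa^2/\eta)^{\eta d_v}.$$
For small $\kappa$ this is at most $I^{-3}$. With probability tending to one, none of these events occurs for any $v$ and any $T<t\le T+I$.

Consequently all but a fraction $1/(8C_1^2)+o(1)$ of the neighbors of $v$ have $z_u(t)\le\delta_t/2$. The rest have $z_u(t)\le C_1\delta_t$. Thus $\omega_t^2\le(\frac14+\frac18+o(1))\delta_t^2$, and (11) is proved.

We can now state the result.

**THEOREM 4.5.** *Let $I\ge J\to\infty$ with $\log I=o(J)$. Assume (A1), (A2), and either (A3) or (B). There are $C<\infty$ and $\lambda<1$, depending only on $K$, such that the following holds with probability tending to one. Either some line has fewer than two observed entries, or Efron's algorithm converges to a doubly standardized array $Z$ on $\Omega$, with*
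$$\frac1{|\Omega|}\sum_{e\in\Omega}(X_e(t)-Z_e)^2\le C\lambda^{2t}\quad(t\ge1),$$
$$\max_{e\in\Omega}\frac{|X_e(t)-Z_e|}{1+|Z_e|}\le C\lambda^t\quad(t\ge C).$$
*For each fixed $\eta>0$, the second alternative may also be required to include*
$$\frac1{|\Omega|}\sum_{e\in\Omega}(Z_e-Y_e(\infty))^2\le\eta.$$

*Proof.* By (11) and (12), $|X_e(t)-X_e(t-1)|\le C\delta_t(1+|X_e(t-1)|)$ for all $t\ge T$. This gives convergence and the entrywise bound. The limit is standardized both ways, being the limit of both odd and even iterates. The mean square bound follows for $t\ge T$. For $1\le t<T$ it holds after enlarging $C$, since the mean square in question is at most 4.

For the last assertion, fix $t\ge T$ and apply Lemmas 4.1 and 4.2 with horizon $t$. On cells joining regular lines, $X_e(t)-Y_e(t)=o(1)(1+|X_e|)$. Each irregular line $v$ contributes at most $Cd_v$ to either sum of squares, and these contributions total $o(|\Omega|)$. So the mean square of $X(t)-Y(t)$ is $o(1)$. Finally $|Y_e(t)-Y_e(\infty)|\le C\rho^t(1+|X_e|)$. Take $t$ large in terms of $\eta$. ∎

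## 5. Illustrations of Convergence

**The threshold.** Under the hypotheses of the theorem, the probability of convergence to a doubly standardized array differs by $o(1)$ from the probability that every line has at least two entries. For fixed $\eta>0$ it tends to 1 if $pJ\ge(1+\eta)\log I$, and to 0 if $pJ\le(1-\eta)\log I$.

Take $I=J$ and $p=(\log I+\log\log I+x)/I$. The number of lines with fewer than two entries is then asymptotically Poisson with mean $2e^{-x}$, by the usual computation of factorial moments. The probability of convergence therefore tends to
$$\exp(-2e^{-x}).$$
In the second alternative of the theorem, the stopping rule of [2], a squared Frobenius change below $10^{-8}$, is met within $O(\log I)$ steps.

**Cases and controls.** Suppose that columns go first and that the data are $b_j+c_jX_{ij}$, where $X$ satisfies (A1) and (A3). The first step removes the subject effects $b_j$ and $c_j>0$ exactly, so these need not be bounded. The description of the limit is computed from the means and variances of the genes in each group.

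For example, take two equal groups and unit variances. Let a fraction $\pi\in(0,1)$ of the genes have mean $\Delta\ne0$ among cases, and let all other means be 0. The expected iteration acts on a $2\times2$ table of means. The first step divides its interaction contrast by $(1+\pi(1-\pi)\Delta^2)^{1/2}$. Each later step multiplies the contrast by a convex combination of two values of $1/\bar s_v$. By Proposition 3.1 the contrast tends to a limit $\Delta_\infty\ne0$.

The limiting table is doubly centered. In $Y(\infty)$, therefore, every gene that began with no difference between the groups has a mean difference of $-\pi\Delta_\infty$. Rapid convergence does not mean that null hypotheses are preserved.

## 6. Topics for future study

We do not know whether (B) follows from (A1) alone. If it does, Theorem 4.5 holds with no grouping. Arrays with $J=O(\log I)$ are not covered, nor is missingness that is dependent across cells. For a fixed pattern, it remains to decide which conditions give convergence for almost all values. The example of Section 2 shows that connectedness and a lower bound on the number of entries per line are not enough.
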